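\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for the self-adaptive double inertial extra-gradient algorithm based on a single energy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of a regularized extreme learning machine can be posed as a monotone variational inequality. For this problem, Adegoke, Jolaoso and Oduwole proposed an extra-gradient algorithm with two inertial steps, relaxation and a self-adaptive stepsize, and they stated a convergence theorem and a linear rate. In this paper, both results are derived from one inequality for a sum of two squares. The proof is self-contained and covers both of the original ranges of inertial and relaxation parameters, with no monotonicity of the inertial sequences. The vanishing of the residual, originally a hypothesis, becomes a conclusion. The original proofs use convergence of the stepsizes, which the algorithm does not guarantee. We assume a weaker property, which holds for summable stepsize increments, and two examples show that both theorems are false if it is dropped.
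\end{abstract}

\noindent\textbf{Keywords:} variational inequalities, extra-gradient algorithm, inertial technique, adaptive stepsize, linear convergence.

\section{Introduction}

An extreme learning machine (ELM) \cite{Huang} is a neural network with one hidden layer, whose hidden weights are drawn at random and then frozen. Only the output weights are trained, so training is a convex problem. Adegoke et al.\ \cite{AJO} treated this problem as a variational inequality and solved it by a general adaptive accelerated method (GAME). Their main result has two parts: the iterates converge for a monotone operator \cite[Theorem 3.5]{AJO}, and they converge R-linearly for a strongly pseudomonotone operator \cite[Theorem 3.6]{AJO}.

The usual analysis of such methods goes back to Alvarez and Attouch \cite{AA}. Bo\c{t} et al.\ \cite{BSV} studied a relaxed version of Tseng's method with one inertial step, and Dong et al.\ \cite{DCR} introduced a Mann iteration with two. Maul\'en et al.\ \cite{MFP} gave a streamlined treatment of one inertial step for quasi-nonexpansive operators. Cortild and Peypouquet \cite{CP} extended it to two inertial steps. Theirs is the closest work to this paper, and the simplest analysis of such iterations known to us.

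This approach works with a function of the form
\[
\|s_n-p\|^2-\theta_{n-1}\|s_{n-1}-p\|^2+C_n\|s_n-s_{n-1}\|^2,
\]
where $s_n$ is the iterate, $p$ is a solution and $\theta_n$ is the effective inertial parameter. One shows that the function decreases, and then argues separately that it is bounded below. Next, a lemma on second-order difference inequalities gives the convergence of $\|s_n-p\|$. The linear rate takes a second computation, under a second condition on the parameters. Moreover, because of the negative term, \cite{MFP,CP} assume that $\{\theta_n\}$ is nondecreasing. No such assumption is made in \cite{AJO}, so their theorems do not cover its statements.

In this paper, we change variables so that the inertial term drops out of the main recursion. The energy is then a sum of two squares, and one estimate gives both theorems in a few lines each. The lower-bound argument, the difference inequality lemma, the second computation and the monotonicity of $\{\theta_n\}$ all become unnecessary.

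Section 2 describes the problem, the statements to be proved and the tools. Section 3 contains the algorithm and the whole proof. Section 4, which the proof does not use, gives examples concerning the hypotheses. Section 5 concludes.

\section{Extreme learning machine (ELM)}

\subsection{A variational inequalities approach}

Let $\K\subset\R^m$ be nonempty, closed and convex, and let $F:\R^m\to\R^m$. The solution set of the variational inequality is
\[
VI(F,\K)=\{p\in\K:\ \ip{Fp}{x-p}\ge0\ \text{ for all }x\in\K\}.
\]
For an ELM with hidden layer matrix $\mathbf H$ and target vector $y$, the set $\K$ is an $\ell_1$-ball and $Fx=\mathbf H^\top(\mathbf Hx-y)$.

GAME, recalled in Section 3.1, adds inertial parameters $\alpha_n,\beta_n$ and a relaxation parameter $\rho$ to the method of Tseng \cite{Tseng}. Its stepsize $\lambda_n$ may grow by at most $\zeta_n$ at step $n$. The convergence theorem of \cite{AJO} assumes that the residual $\|b_n-c_n\|$ tends to zero. Its parameter range, fixed in the proof of \cite[Lemma 3.4]{AJO}, is
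\begin{equation}\tag{A}\label{A}
0<\rho<\frac1{1+\delta},\qquad 0\le\beta_n\le\alpha_n<1-\sqrt{2/\delta},\qquad\text{for some }\delta>2.
\end{equation}
The linear rate is stated for
\begin{equation}\tag{B}\label{B}
0<\rho\le\frac12,\qquad 0\le\beta_n\le\alpha_n\le\min\left\{\frac{1-2\rho}{1-\rho},\frac{\rho}{1-\rho},\frac{\rho\epsilon}{1-\rho\epsilon}\right\},
\end{equation}
where $\epsilon=\min\{(1-\mu^2)/2,\ \mu\kappa/L\}<1/2$, with $\mu,\kappa,L$ as in Section 3. The printed range also includes $\rho=0$, which must be excluded because the iterates then never move.

One further correction is needed. Both proofs in \cite{AJO} use that $\lambda_n$ has a finite positive limit, as asserted in \cite[Lemma 3.2]{AJO}. This is true when $\sum\zeta_n<\infty$, the condition under which Liu and Yang \cite{LY} use this type of stepsize. For arbitrary $\zeta_n>0$, that lemma and both theorems are false (Examples \ref{ex1} and \ref{ex2}). We therefore state explicitly what is required of the stepsizes. Our contributions are the following.
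\begin{itemize}
\item We prove both theorems by one estimate, under one condition that contains \eqref{A} and \eqref{B}.
\item We prove that $\|b_n-c_n\|\to0$. In \cite{AJO} this is deferred to an appendix that does not appear there.
\item We show that a hypothesis on the stepsizes cannot be avoided in either theorem.
\end{itemize}

\subsection{Mathematical tools}

We use the convexity of $\|\cdot\|^2$, Young's inequality $2\|x\|\|y\|\le\|x\|^2/t+t\|y\|^2$ for $t>0$, and the basic property of the projection $P_\K$:
\begin{equation}\label{proj}
\ip{y-P_\K y}{P_\K y-x}\ge0\qquad\text{for all }y\in\R^m,\ x\in\K.
\end{equation}
A sequence $\{s_n\}$ converges R-linearly to $p$ if $\|s_n-p\|=O(q^n)$ for some $q\in(0,1)$. As in \cite{AJO}, the space is finite dimensional, so weak and strong convergence coincide.

\section{The algorithm and convergence results}

The following assumptions are in force throughout this section.

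\begin{assumption}\label{as1}
$F$ is $L$-Lipschitz continuous, and there is $\kappa\ge0$ such that, for all $x,y\in\R^m$,
\[
\ip{Fx}{y-x}\ge0\quad\Longrightarrow\quad\ip{Fy}{y-x}\ge\kappa\|y-x\|^2.
\]
\end{assumption}

\begin{assumption}\label{as2}
$VI(F,\K)\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{as3}
There is $\alpha\in(0,1)$ such that $0\le\beta_n\le\alpha_n\le\alpha$ for all $n$, and $0<\rho<\dfrac{(1-\alpha)^2}{1+\alpha}$.
\end{assumption}

\begin{assumption}\label{as4}
$\sum_n\zeta_n<\infty$ or, more generally, $\limsup_n\mu\lambda_n/\lambda_{n+1}<1$.
\end{assumption}

A monotone Lipschitz operator satisfies Assumption \ref{as1} with $\kappa=0$, and the case $\kappa>0$ is $\kappa$-strong pseudomonotonicity. Each of \eqref{A} and \eqref{B} implies Assumption \ref{as3}; see Remark \ref{ranges}.

\subsection{The algorithm}

\noindent\textbf{Algorithm 1} (GAME \cite{AJO}). Choose $s_{-1},s_0\in\R^m$, $\mu\in(0,1)$, $\lambda_0>0$ and $\zeta_n\ge0$. For $n=0,1,\dots$, compute
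\begin{align*}
a_n&=s_n+\alpha_n(s_n-s_{n-1}),\qquad b_n=s_n+\beta_n(s_n-s_{n-1}),\\
c_n&=P_\K(b_n-\lambda_nFb_n),\\
s_{n+1}&=(1-\rho)a_n+\rho\bigl(c_n-\lambda_n(Fc_n-Fb_n)\bigr),\\
\lambda_{n+1}&=\min\left\{\frac{\mu\|b_n-c_n\|}{\|Fb_n-Fc_n\|},\ \lambda_n+\zeta_n\right\},
\end{align*}
where the quotient is read as $+\infty$ if $Fb_n=Fc_n$.

\medskip
We first record the standard properties of the stepsize (cf.\ \cite{LY}).

\begin{lemma}\label{step}
We have $\lambda_n\ge\underline\lambda:=\min\{\lambda_0,\mu/L\}$ for all $n$, and there are $\nu\in(0,1)$ and $n_0$ such that
\begin{equation}\label{nu}
\lambda_n\|Fb_n-Fc_n\|\le\nu\|b_n-c_n\|\qquad\text{for all }n\ge n_0.
\end{equation}
\end{lemma}

\begin{proof}
The quotient in the stepsize rule is at least $\mu/L$, so the lower bound follows by induction. If $\sum\zeta_n<\infty$, then $\lambda_n+\sum_{k\ge n}\zeta_k$ is nonincreasing, so $\lambda_n$ has a positive limit and $\mu\lambda_n/\lambda_{n+1}\to\mu$. Thus in either case of Assumption \ref{as4} there is $\nu<1$ with $\mu\lambda_n/\lambda_{n+1}\le\nu$ for large $n$. Since $\lambda_{n+1}\|Fb_n-Fc_n\|\le\mu\|b_n-c_n\|$, this gives \eqref{nu}.
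\end{proof}

\subsection{Convergence results}

Put $\theta_n=(1-\rho)\alpha_n+\rho\beta_n\in[\beta_n,\alpha]$ and $g_n=b_n-c_n-\lambda_n(Fb_n-Fc_n)$. The update becomes
\begin{equation}\label{hb}
s_{n+1}-s_n=\theta_n(s_n-s_{n-1})-\rho g_n.
\end{equation}
We follow the point $z_n$ at which the iterates would come to rest if only inertia acted from step $n$ on. Define
\begin{gather*}
w_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\in\Bigl[1,\frac1{1-\alpha}\Bigr],\\
u_n=\theta_nw_n(s_n-s_{n-1}),\qquad z_n=s_n+u_n,\qquad h_n=\rho w_ng_n.
\end{gather*}
By \eqref{hb}, $w_n(s_{n+1}-s_n)=u_n-h_n$. Also $u_{n+1}=(w_n-1)(s_{n+1}-s_n)$, because $\theta_{n+1}w_{n+1}=w_n-1$. Finally, $b_n$ lies on the segment from $s_n$ to $z_n$, because $0\le\beta_n\le\theta_nw_n$. Hence
\begin{equation}\label{rec}
z_{n+1}=z_n-h_n,\qquad u_{n+1}=\Bigl(1-\frac1{w_n}\Bigr)(u_n-h_n),\qquad\|z_n-b_n\|\le\|u_n\|.
\end{equation}

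\begin{lemma}\label{energy}
For $p\in VI(F,\K)$, let
\[
E_n(p)=\|z_n-p\|^2+\frac1\alpha\|u_n\|^2,\qquad R_n(p)=\|u_n\|^2+\|b_n-c_n\|^2+\kappa\|c_n-p\|^2.
\]
There is $\eta\in(0,1)$ such that $E_{n+1}(p)\le E_n(p)-\eta R_n(p)$ for all $n\ge n_0$.
\end{lemma}

\begin{proof}
We drop the index $n$. Let $\gamma=(1-\alpha)^2/\rho-1$, so that $\gamma>\alpha$ by Assumption \ref{as3}. Since $\ip{Fp}{c-p}\ge0$, inequality \eqref{proj} and Assumption \ref{as1} give
\[
\ip{g}{c-p}\ge\lambda\ip{Fc}{c-p}\ge\underline\lambda\kappa\|c-p\|^2.
\]
By \eqref{nu}, $\|g-(b-c)\|^2\le\nu^2\|b-c\|^2$, that is, $2\ip{g}{b-c}\ge\|g\|^2+(1-\nu^2)\|b-c\|^2$. As $h=\rho wg$ and $w\ge1$, these two bounds yield
\begin{equation}\label{tseng}
2\ip{h}{b-p}\ge\frac{\|h\|^2}{\rho w}+\rho D,\qquad D:=(1-\nu^2)\|b-c\|^2+2\underline\lambda\kappa\|c-p\|^2.
\end{equation}
From \eqref{rec}, \eqref{tseng} and Young's inequality,
\begin{align}
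\|z_{n+1}-p\|^2&\le\|z-p\|^2-2\ip{h}{b-p}+2\|u\|\|h\|+\|h\|^2\nonumber\\
&\le\|z-p\|^2-\rho D+\frac{\|u\|^2}{\gamma w}+\Bigl(1+\gamma w-\frac1{\rho w}\Bigr)\|h\|^2.\label{z}
\end{align}
By \eqref{rec}, $u_{n+1}$ is the convex combination of $u$ and $(1-w)h$ with weights $1-1/w$ and $1/w$. Since $0\le w-1\le\alpha w$,
\begin{equation}\label{u}
\frac1\alpha\|u_{n+1}\|^2\le\frac1\alpha\Bigl(1-\frac1w\Bigr)\|u\|^2+\alpha w\|h\|^2.
\end{equation}
Add \eqref{z} and \eqref{u}. Because $w\le1/(1-\alpha)$, the coefficient of $\|h\|^2$ is
\[
1+(\alpha+\gamma)w-\frac1{\rho w}\le\frac{1+\gamma}{1-\alpha}-\frac{1-\alpha}{\rho}=0.
\]
Therefore $E_{n+1}(p)\le E_n(p)-\rho D-(1-\alpha)\bigl(\frac1\alpha-\frac1\gamma\bigr)\|u\|^2$, and the claim follows since $\gamma>\alpha$.
\end{proof}

\begin{theorem}\label{conv}
Under Assumptions \ref{as1}--\ref{as4}, $\|b_n-c_n\|\to0$ and $\{s_n\}$ converges to a point of $VI(F,\K)$.
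\end{theorem}

\begin{proof}
Apply Lemma \ref{energy} to any solution $p$. Since $E_n(p)\ge0$, the sequence $\{z_n\}$ is bounded and $\sum R_n(p)<\infty$. Thus $u_n\to0$ and $b_n-c_n\to0$. Let $z_n\to\tilde s$ along a subsequence. By \eqref{rec}, $b_n$ and $c_n$ tend to $\tilde s$ along it, so $\tilde s\in\K$. For $x\in\K$, \eqref{proj} gives
\[
\ip{Fb_n}{x-c_n}\ge-\|b_n-c_n\|\,\|x-c_n\|/\underline\lambda,
\]
and in the limit $\ip{F\tilde s}{x-\tilde s}\ge0$. Hence $\tilde s\in VI(F,\K)$. Now $E_n(\tilde s)$ is nonincreasing for $n\ge n_0$ and tends to zero along the subsequence. So $E_n(\tilde s)\to0$, and $s_n=z_n-u_n\to\tilde s$.
\end{proof}

\subsection{Linear convergence result}

\begin{theorem}\label{lin}
Under Assumptions \ref{as1}--\ref{as4} with $\kappa>0$, the sequence $\{s_n\}$ converges R-linearly to the unique point of $VI(F,\K)$.
\end{theorem}

\begin{proof}
Let $p$ be any solution. By \eqref{rec} and the Cauchy--Schwarz inequality,
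\[
\|z_n-p\|^2\le\bigl(\|u_n\|+\|b_n-c_n\|+\|c_n-p\|\bigr)^2\le(2+1/\kappa)R_n(p).
\]
So $E_n(p)\le MR_n(p)$ with $M=2+1/\kappa+1/\alpha$, and Lemma \ref{energy} gives
\[
\|s_n-p\|^2\le2E_n(p)\le2(1-\eta/M)^{n-n_0}E_{n_0}(p)\qquad\text{for all }n\ge n_0.
\]
In particular, every solution equals $\lim s_n$.
\end{proof}

\begin{remark}[Inertia and relaxation]\label{ranges}
Under \eqref{A}, take $\alpha=1-\sqrt{2/\delta}$. Then $\rho(1+\alpha)<2/\delta=(1-\alpha)^2$. Under \eqref{B}, let $\alpha$ be the minimum displayed there. Then $\alpha\le(1-2\rho)/(1-\rho)$, and $\alpha<\rho/(2-\rho)$ because $\epsilon<1/2$. Equivalently,
\[
1-\alpha\ge\frac{\rho}{1-\rho}\qquad\text{and}\qquad\frac{1-\alpha}{1+\alpha}>1-\rho.
\]
Multiplying gives $(1-\alpha)^2/(1+\alpha)>\rho$. If $\alpha=0$, increase it slightly. Thus Assumption \ref{as3} holds in both ranges, and Theorems \ref{conv} and \ref{lin} give Theorems 3.5 and 3.6 of \cite{AJO}, corrected as in Section 2.1.
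\end{remark}

\begin{remark}[Relation to earlier work]
Inequality \eqref{tseng} is Tseng's estimate \cite{Tseng} in inner product form. The weights $w_n$ are those of Attouch and Cabot \cite{AC}. Shifted iterates such as $z_n$ are familiar for the heavy ball method; see Ghadimi et al.\ \cite{GFJ} and the moving average formulation of Sebbouh et al.\ \cite[Proposition 1.6]{SGD}. Liu and Yuan \cite{LYu} estimate a shifted iterate together with the velocity, for constant momentum. What is added here is their combination in Lemma \ref{energy}, where the convexity bound \eqref{u} lets one fixed energy serve for all inertial sequences. For constant parameters, the range in \cite{CP} is larger than that of Assumption \ref{as3}, and that paper also treats Hilbert spaces and perturbations.
\end{remark}

\section{Examples}

The first two examples show that Assumption \ref{as4} cannot be dropped. In both, $\rho=1/4$ and $\alpha_n=\beta_n=0$, so that $b_n=s_n$. These values satisfy \eqref{B}, and also \eqref{A} with $\delta=5/2$.

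\begin{example}[A cycle for a strongly monotone operator]\label{ex1}
Let $\K=\R$ and $F(t)=\min\{t,3t-23\}$, which is $1$-strongly monotone and $3$-Lipschitz. Take $\mu=23/34$, $\zeta_n=1/3$, $s_0=18$ and $\lambda_0=1/3$. Here $s_{n+1}=s_n-\lambda_nF(c_n)/4$, and the first two steps are as follows.
\[
\begin{array}{c|ccccc|cc}
n&s_n&\lambda_n&F(s_n)&c_n&F(c_n)&s_{n+1}&\lambda_{n+1}\\ \hline
0&18&1/3&18&12&12&17&\min\{23/34,\,2/3\}=2/3\\
1&17&2/3&17&17/3&-6&18&\min\{1/3,\,1\}=1/3
\end{array}
\]
The iterates alternate between $18$ and $17$. Hence \cite[Theorem 3.6]{AJO} fails for unrestricted $\zeta_n$.
\end{example}

\begin{example}[Divergence with vanishing residual]\label{ex2}
Let $F(x,y,v)=(y,-x,0)$, $\K=[-1,1]\times\{0\}\times\{0\}$ and $\mu=1/2$. Then $F$ is monotone and $1$-Lipschitz, and $VI(F,\K)=\K$. Call the quotient in the stepsize rule the \emph{cap}. By the choice of $\zeta_n>0$, we can make $\lambda_{n+1}$ equal to the cap, or to any number above $\lambda_n$ and below the cap.

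Every step multiplies $v$ by $3/4$. At a point $s=(x,y,v)$ with $x=\pm1$, $0<v\le1$ and $y=x\tau v$, we use two kinds of step.
\begin{itemize}
\item[(a)] If $\tau>0$ and $\lambda\tau\le2$, then $b-c=(\lambda y,y,v)$. The step keeps $x$ and multiplies $\tau$ by $1-\lambda^2/3$. Its cap is $\frac12\sqrt{1+\tau^{-2}(1+\lambda^2)^{-1}}$.
\item[(b)] If $\tau=-1$ and $\lambda=8/v$, then $b-c=(0,y,v)$. The step replaces $(x,\tau)$ by $(-x,1)$. Its cap is $1/\sqrt2$.
\end{itemize}
A round starts from $(\tau,\lambda)=(1,1/\sqrt2)$. First take steps (a) with $1/2\le\lambda<1$ until $\tau$ first reaches a value $\tau_0<1/100$. Each of them multiplies $\tau$ by a factor in $(2/3,11/12]$, and the last cap exceeds $\sqrt3$. This phase does not depend on $x$ or $v$, and we use the same stepsizes for it in every round.

Next, for large $\Lambda$, define $k>0$ by $2k^2\tau_0=3/(\Lambda^2-3)$, and take three steps (a) with the stepsizes
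\[
\sqrt{3(1-2k)}<\sqrt{3(1-k)}<\Lambda.
\]
They send $\tau_0$ to $2k\tau_0$, then to $3/(\Lambda^2-3)$, then to $-1$. These stepsizes are admissible for large $\Lambda$. Indeed, they exceed $1$, the cap of the first step exceeds $1/(4\tau_0)>\sqrt3$, and the cap of the second exceeds
\[
\frac1{8k\tau_0}=\sqrt{\frac{\Lambda^2-3}{96\tau_0}}>\Lambda.
\]
The cap of the third step is continuous in $\Lambda$ and tends to infinity with $\Lambda$, while the value of $v$ after that step does not depend on $\Lambda$. So, if the initial $v$ is small enough, we can choose $\Lambda$ to make this cap equal to $8/v$. One step (b) then returns to $(\tau,\lambda)=(1,1/\sqrt2)$, with $x$ reversed and $v$ smaller.

Repeat the round indefinitely. Since $|\tau|\le1$ throughout, $\|b_n-c_n\|\le3v_n\to0$. Yet the first coordinate of $s_n$ takes each of the values $\pm1$ infinitely often. Hence \cite[Theorem 3.5]{AJO} also fails for unrestricted $\zeta_n$.
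\end{example}

\begin{example}[Unrestricted inertia]
Let $F=0$, $\K=\R$, $\alpha_n=\beta_n=(n+1)/(n+2)$ and $s_0-s_{-1}=1$. For any stepsizes, $b_n=c_n$ and $s_n-s_{n-1}=1/(n+1)$, so $s_n\to\infty$. Thus \cite[Theorem 3.5]{AJO} must be read with a parameter restriction such as \eqref{A}, although its statement does not repeat one.
\end{example}

\section{Conclusion}

The convergence of GAME and its linear rate both follow from the decrease of $\|z_n-p\|^2+\|z_n-s_n\|^2/\alpha$. This holds for arbitrary sequences $0\le\beta_n\le\alpha_n\le\alpha$ with $0<\rho<(1-\alpha)^2/(1+\alpha)$, a condition that contains both parameter ranges of \cite{AJO}. Some control of the stepsizes is necessary, and summable increments suffice. For nonsummable increments, such as those in the experiments of \cite{AJO}, our theorems apply only to runs with $\limsup\mu\lambda_n/\lambda_{n+1}<1$. These include all runs with convergent stepsizes, which is the case considered in the original proofs.

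\begin{thebibliography}{99}

\bibitem{AJO} M. Adegoke, L.O. Jolaoso and M. Oduwole, \emph{A robust regularized extreme learning machine for regression problems based on self-adaptive accelerated extra-gradient algorithm}, arXiv:2401.15425 (2024).

\bibitem{AA} F. Alvarez and H. Attouch, \emph{An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping}, Set-Valued Anal. 9 (2001), 3--11.

\bibitem{AC} H. Attouch and A. Cabot, \emph{Convergence of a relaxed inertial proximal algorithm for maximally monotone operators}, Math. Program. 184 (2020), 243--287.

\bibitem{BSV} R.I. Bo\c{t}, M. Sedlmayer and P.T. Vuong, \emph{A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs}, arXiv:2003.07886 (2020).

\bibitem{CP} D. Cortild and J. Peypouquet, \emph{Krasnoselskii--Mann iterations: inertia, perturbations and approximation}, J. Optim. Theory Appl. 204 (2025), article 35.

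\bibitem{DCR} Q.-L. Dong, Y.J. Cho and Th.M. Rassias, \emph{General inertial Mann algorithms and their convergence analysis for nonexpansive mappings}, in Applications of Nonlinear Analysis, Springer, 2018, 175--191.

\bibitem{GFJ} E. Ghadimi, H.R. Feyzmahdavian and M. Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, arXiv:1412.7457 (2014).

\bibitem{Huang} G.-B. Huang, Q.-Y. Zhu and C.-K. Siew, \emph{Extreme learning machine: theory and applications}, Neurocomputing 70 (2006), 489--501.

\bibitem{LY} H. Liu and J. Yang, \emph{Weak convergence of iterative methods for solving quasimonotone variational inequalities}, Comput. Optim. Appl. 77 (2020), 491--508.

\bibitem{LYu} J. Liu and Y. Yuan, \emph{On almost sure convergence rates of stochastic gradient methods}, arXiv:2202.04295 (2022).

\bibitem{MFP} J.J. Maul\'en, I. Fierro and J. Peypouquet, \emph{Inertial Krasnoselskii--Mann iterations}, arXiv:2210.03791 (2022).

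\bibitem{SGD} O. Sebbouh, R.M. Gower and A. Defazio, \emph{Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball}, arXiv:2006.07867 (2020).

\bibitem{Tseng} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000), 431--446.

\end{thebibliography}

\end{document}
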